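# On the sharp constant in robust duality for conic fractional programming with one-sided uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex fractional programs in which an uncertain load must stay below a capacity in the order of a proper cone $S$. The load takes values in $S$, is convex in the decision, and is concave and continuous on a compact convex uncertainty set. Under Slater's condition, we show that the robust value lies between the optimistic dual values for the given load and for $\kappa(S)$ times that load. Here $\kappa(S)$ is an explicit invariant of the cone, and no smaller factor works for all such programs. It equals the dimension for polyhedral cones, equals $d$ for $d\times d$ semi-definite cones, and equals $2$ precisely for second-order cones. It is finite for the norm cone of $L_p$, $1<p<\infty$, and infinite for every normal proper cone in a Banach space that is not superreflexive. If the dual may use $k$ scenarios, the best factor for the semi-definite cone has order $1+d/\ln(2+k/d)$.

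**Keywords** Robust duality · Fractional programming · Conic constraints · Minimax inequality

**Mathematics Subject Classification** 49N15 · 90C17 · 90C32 · 46B40

## 1 Introduction

Many optimization models minimize a ratio under constraints whose data are not known exactly. Robust optimization [2] enforces such constraints for all data in an uncertainty set. Beck and Ben-Tal [3] showed that, for regular convex programs in which each scalar constraint is concave in its own parameter, "primal worst equals dual best". A single scenario and a single multiplier then certify the robust optimum. Jeyakumar and Li [4,5] characterized this equality for convex and fractional programs.

Sun and Chai [1] treated fractional programs with cone constraints. They proved that the equality holds for all objectives exactly when the robust characteristic cone is convex and weak\* closed. Their applications concern linear inequalities with constraint-wise uncertainty, and they end by asking about broader uncertainty sets and about second-order and semi-definite cones. For these cones the equality can fail. We determine by how much, for every proper cone, when the uncertainty is one-sided.

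Let $X$, $Y\ne\{0\}$ and $Z$ be separated locally convex spaces. Let $S\subseteq Y$ be a *proper* cone, that is, closed, convex, pointed and with nonempty interior. Let $C\subseteq X$ be convex, let $f:C\to[0,\infty)$ be convex and let $g:C\to(0,\infty)$ be concave. Given a load $a:C\times\mathcal V\to Y$ and a capacity $b:C\to Y$, put
$$h_t(x,v)=t\,a(x,v)-b(x),\qquad t>0,$$
and consider the uncertain program
$$\inf_{x\in C}\Big\{\frac{f(x)}{g(x)}:\ h_1(x,v)\in-S\Big\}.\tag{UP}$$
We call (UP) *admissible* if the following hold.

- **(A1)** Each $a(\cdot,v)$ is $S$-convex, and $b$ is $S$-concave.
- **(A2)** The set $\mathcal V\subseteq Z$ is nonempty, compact and convex. Each $a(x,\cdot)$ is continuous and $S$-concave, and takes its values in $S$.
- **(A3)** Some $x_0\in C$ satisfies $h_1(x_0,v)\in-\operatorname{int}S$ for all $v\in\mathcal V$.

The requirement $a(x,v)\in S$ is what we mean by one-sided uncertainty. It holds, for example, for uncertain consumption vectors and covariance matrices. It cannot be omitted (Remark 3.2).

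The robust counterpart at level $t$ has the value
$$P(t)=\inf_{x\in C}\Big\{\frac{f(x)}{g(x)}:\ h_t(x,v)\in-S\ \ \forall v\in\mathcal V\Big\}.\tag{RUP}$$
The optimistic dual with $k$ scenarios has the value
$$D_k(t)=\sup_{r\ge0,\ \mu_j\in S^*,\ v^j\in\mathcal V}\Big\{r:\ f-rg+\sum_{j=1}^k\langle\mu_j,h_t(\cdot,v^j)\rangle\ge0\text{ on }C\Big\}.\tag{ODP}$$
We write $D=D_1$. This is the derivative-free form of the dual in [1]: the Lagrangian must be nonnegative, but need not attain its infimum. Weak duality, $D_k(t)\le P(t)$, is immediate.

The relevant invariant of the cone is
$$\kappa(S)=\sup\Big\{\sum_{i=1}^N M(y_i/z):\ N\ge1,\ y_i\in S,\ z=\sum_{i=1}^Ny_i\Big\},\tag{1}$$
where $M(y/z)=\inf\{r\ge0: rz-y\in S\}$.

The paper has three main results. The first is that
$$D(1)\le P(1)\le D(t)$$
holds for all admissible problems if and only if $t\ge\kappa(S)$. The constant does not depend on the number of variables or on the shape or dimension of $\mathcal V$. For packing problems this gives the sharp estimate $P(1)\le\kappa(S)D(1)$.

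The second is the evaluation of the constant.

| Proper cone $S$ | $\kappa(S)$ |
|---|---|
| Polyhedral cone in $\mathbb R^m$ | $m$ |
| Second-order cone of any dimension $\ge2$ | $2$, and no other cone has this value |
| Positive semi-definite $d\times d$ matrices | $d$ |
| Norm cone of $L_p$, $1<p<\infty$ | of order $\bar p/\ln\bar p$, where $\bar p=\max\{p,\frac p{p-1}\}$ |
| Normal cone in a non-superreflexive Banach space | $+\infty$ |

The third concerns additional scenarios. For the semi-definite cone we find the best factor for all $k$ and $d$, up to absolute constants. In particular, $O(d)$ scenarios improve on one by at most a constant factor, and a bounded factor requires exponentially many.

The closest quantitative results compare static and adjustable robust solutions. Bertsimas and Goyal [6] bound the gap for classes of convex problems through the symmetry of the uncertainty set. For linear packing constraints, Bertsimas, Goyal and Lu [7] give a tight bound through the non-convexity of a transformed uncertainty set; see also [8,9]. These bounds depend on the geometry or structure of that set. To our knowledge, the sharp bound in terms of the cone alone is new.

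The sums in (1) are known in other contexts. They are total sensitivities in the sense of Langberg and Schulman [10]. For fixed interior $z$ in finite dimensions, their supremum is the information storability of Matsumoto and Kimura [11], who identified it with one plus a Minkowski measure of asymmetry. The bound $d$ for semi-definite cones also underlies a lower bound on psd rank in [12].

Section 2 collects tools. Section 3 proves a robust Farkas lemma and the sharp duality theorem. Section 4 treats particular cones, and Section 5 lists open questions.

## 2 Mathematical preliminaries

We write $y\le_Sz$ if $z-y\in S$, and $S^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }S\}$. A map is $S$-convex or $S$-concave if it satisfies the usual inequality in this order. A face of $S$ is a convex subcone $F$ such that $0\le_Sy\le_Sz\in F$ implies $y\in F$. The probability simplex in $\mathbb R^N$ is $\Delta_N$. We use (1) for all closed pointed convex cones, with $\kappa(\{0\})=0$.

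Since $S$ is closed,
$$\lim_{\delta\downarrow0}M\big(y/(z+\delta y')\big)=M(y/z)\qquad(y,y',z\in S).\tag{2}$$
Let $S$ be proper and $e\in\operatorname{int}S$. Replacing $y_i$ by $y_i+\delta e$ and using (2), we may restrict (1) to $y_i\in\operatorname{int}S$. Nonzero elements of $S^*$ are positive on $\operatorname{int}S$. The sets $\{\lambda\in S^*:\langle\lambda,e\rangle\le c\}$ are equicontinuous and weak\* compact, and the bipolar theorem gives
$$M(y/e)=\max\{\langle\lambda,y\rangle:\lambda\in S^*,\ \langle\lambda,e\rangle=1\}\qquad(y\in S).\tag{3}$$

In finite dimensions, part (i) of the next lemma is the duality behind [11].

**Lemma 2.1** *Let $S$ be proper and $\kappa=\kappa(S)<\infty$.*

(i) *For each $e\in\operatorname{int}S$ there is $\phi\in S^*$ such that $\langle\phi,e\rangle\le\kappa$ and $y\le_S\langle\phi,y\rangle e$ for all $y\in S$.*

(ii) *If $\lambda_1,\dots,\lambda_N\in S^*$ have sum $\lambda$, there is $p\in\Delta_N$ such that $\lambda_i\le_{S^*}\kappa p_i\lambda$ for all $i$.*

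*Proof* (i) For $y\in S$, let $\psi(y)$ be the supremum of $\sum_iM(y_i/e)$ over all finite decompositions $y=\sum_iy_i$ in $S$. This function is nonnegative, positively homogeneous and superadditive, hence concave and increasing. It is finite because $\psi(e)\le\kappa$. Being bounded below near $e$, it has a continuous supergradient $\phi$ at $e$. Homogeneity gives $\langle\phi,e\rangle=\psi(e)$ and $\phi\ge\psi\ge M(\cdot/e)$ on $S$.

(ii) We may assume that all $\lambda_i$ are nonzero. Put
$$s_i=\sup\{\langle\lambda_i,y\rangle:y\in\operatorname{int}S,\ \langle\lambda,y\rangle=1\}.$$
Then $\lambda_i\le_{S^*}s_i\lambda$, so it suffices to show that $\sum_is_i\le\kappa$.

Take any $y_i\in\operatorname{int}S$ with $\langle\lambda,y_i\rangle=1$. The matrix $A_{ij}=\langle\lambda_i,y_j\rangle$ has positive entries and column sums one. By Perron's theorem, $A\pi=\pi$ for a positive vector $\pi$. The point $e=\sum_j\pi_jy_j$ satisfies $\langle\lambda_i,e\rangle=\pi_i$. Hence (3) gives
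$$\sum_i\langle\lambda_i,y_i\rangle=\sum_i\frac{\langle\lambda_i,\pi_iy_i\rangle}{\langle\lambda_i,e\rangle}\le\sum_iM(\pi_iy_i/e)\le\kappa .$$
Taking the supremum over the $y_i$ finishes the proof. □

The following known results are used only in Section 4.

**Lemma 2.2** [13, Chap. 2] *Let $\Phi$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for a finite dimensional proper cone $S$. For $e\in\operatorname{int}S$ and $y\in S$,*
$$M(y/e)\le\langle\Phi''(e)y,y\rangle^{1/2}\le-\langle\Phi'(e),y\rangle,\qquad-\langle\Phi'(e),e\rangle=\vartheta .$$

**Lemma 2.3** (i) [14] *The standard Gaussian measure $\gamma$ on $\mathbb R^d$ satisfies $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed symmetric convex sets $K,K'$.*

(ii) (Urysohn; see [15, Chap. 1]) *If $K\subset\mathbb R^d$ is compact and convex, the mean of its support function $\sigma_K$ on the unit sphere is at least $(\operatorname{vol}K/\operatorname{vol}B)^{1/d}$, where $B$ is the Euclidean unit ball.*

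**Lemma 2.4** (i) [16] *A nonempty closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

(ii) [17] *A Banach space is superreflexive if its ultrapower along a free ultrafilter on $\mathbb N$ is reflexive.*

## 3 Robust duality up to a constant: complete characterizations

Throughout this section $S$ is proper. Convex duality produces certificates with many scenarios, and our task is to merge them.

**Definition 3.1** The cone $S$ has the *$(k,t)$-merging property* if, for all $\lambda_1,\dots,\lambda_N\in S^*$, there are $\mu_1,\dots,\mu_k\in S^*$ and $p^1,\dots,p^k\in\Delta_N$ such that
$$\sum_j\mu_j=\sum_i\lambda_i,\qquad\lambda_i\le_{S^*}t\sum_jp^j_i\mu_j\quad(i=1,\dots,N).$$

By Lemma 2.1(ii), $S$ has the $(1,t)$-merging property for every real $t\ge\kappa(S)$.

**Proposition 3.1** *Assume (A2) and the $(k,t)$-merging property. For $\lambda_i\in S^*$ and $u^i\in\mathcal V$, $i\le N$, there are $\mu_j\in S^*$ and $v^j\in\mathcal V$, $j\le k$, such that*
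$$\sum_j\mu_j=\sum_i\lambda_i,\qquad\sum_j\langle\mu_j,h_t(x,v^j)\rangle\ge\sum_i\langle\lambda_i,h_1(x,u^i)\rangle\quad\forall x\in C.\tag{4}$$

*Proof* Take $\mu_j,p^j$ from Definition 3.1 and put $v^j=\sum_ip^j_iu^i$. By concavity, and then because $a(x,u^i)\in S$,
$$t\sum_j\langle\mu_j,a(x,v^j)\rangle\ge\sum_i\Big\langle t\sum_jp^j_i\mu_j,\ a(x,u^i)\Big\rangle\ge\sum_i\langle\lambda_i,a(x,u^i)\rangle .$$
The terms containing $b(x)$ are the same on both sides of (4). □

**Theorem 3.1** (Robust Farkas Lemma) *Assume (A1)–(A3) and the $(k,t)$-merging property. Let $\varphi:C\to\mathbb R$ be convex, and suppose that*
$$x\in C,\quad h_1(x,v)\in-S\ \ \forall v\in\mathcal V\quad\Longrightarrow\quad\varphi(x)\ge0.$$
*Then there are $\mu_j\in S^*$ and $v^j\in\mathcal V$, $j\le k$, such that $\varphi+\sum_j\langle\mu_j,h_t(\cdot,v^j)\rangle\ge0$ on $C$.*

*Proof* By (A3) and compactness, some $e\in\operatorname{int}S$ satisfies $h_1(x_0,v)\le_S-e$ for all $v$. Fix a finite set $F\subseteq C$ containing $x_0$, and $0<\varepsilon\le1$. We claim that finitely many $\lambda_i\in S^*$ and $u^i\in\mathcal V$ satisfy
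$$\varphi(x)+\varepsilon+\sum_i\langle\lambda_i,h_1(x,u^i)\rangle\ge0\qquad\forall x\in F.\tag{5}$$

The possible left sides form a convex subset of $\mathbb R^F$. If it misses $\mathbb R_+^F$, separation gives a probability vector $(\pi_x)$ with
$$\sum_{x\in F}\pi_x\big(\varphi(x)+\varepsilon+\langle\lambda,h_1(x,v)\rangle\big)\le0\qquad\forall\lambda\in S^*,\ v\in\mathcal V .$$
Thus $\sum\pi_x\varphi(x)\le-\varepsilon$, and $\sum\pi_xh_1(x,v)\in-S$ for all $v$. By convexity, the point $\sum\pi_xx$ contradicts the hypothesis. This proves (5).

At $x_0$, (5) gives $\sum_i\langle\lambda_i,e\rangle\le\varphi(x_0)+1$. Proposition 3.1 therefore yields a point of the compact set
$$\Omega=\big(\{\mu\in S^*:\langle\mu,e\rangle\le\varphi(x_0)+1\}\times\mathcal V\big)^k$$
such that
$$\varphi(x)+\varepsilon+\sum_j\langle\mu_j,h_t(x,v^j)\rangle\ge0\tag{6}$$
for all $x\in F$. For fixed $(x,\varepsilon)$, inequality (6) defines a closed subset of $\Omega$, since the multipliers are equicontinuous and $a(x,\cdot)$ is continuous. We have shown that these subsets have the finite intersection property. Any common point proves the theorem. □

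**Remark 3.1** Let $\mathcal K_t=\bigcup_{v\in\mathcal V,\lambda\in S^*}\operatorname{epi}\big(\langle\lambda,h_t(\cdot,v)\rangle\big)^*$ be the robust characteristic cone of [1] at level $t$, with functions extended by $+\infty$ outside $C$. Proposition 3.1 gives $\operatorname{co}\mathcal K_1\subseteq\mathcal K_t$ for $t\ge\kappa(S)$. This inclusion replaces the convexity assumed in [1].

All our lower bounds come from one family of linear fractional programs with scenario uncertainty.

**Example 3.1** Fix $e\in\operatorname{int}S$ and nonzero $\lambda_1,\dots,\lambda_N\in S^*$. For $x=(x_1,\dots,x_N)\in Y^N$ and $v\in\mathcal V=\Delta_N$, put
$$f(x)=1,\qquad g(x)=\sum_i\langle\lambda_i,x_i\rangle,\qquad a(x,v)=\sum_iv_ix_i,\qquad b(x)=e,$$
and let $C=\{x\in S^N:g(x)>0\}$. The problem is admissible, with Slater point $(e/2,\dots,e/2)$. Robust feasibility at level $1$ means $x_i\le_Se$ for all $i$, so
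$$P(1)=\Big(\sum_i\langle\lambda_i,e\rangle\Big)^{-1}.$$

The Lagrangian in (ODP) is continuous and affine, and $C$ is dense in $S^N$. If it is nonnegative on $C$, its constant term is nonnegative and its linear part is nonnegative on $S^N$. Writing $q_i=\sum_jv^j_i\mu_j$, we conclude that every feasible point of (ODP) satisfies
$$\sum_i\langle q_i,e\rangle\le1,\qquad r\lambda_i\le_{S^*}t\,q_i\quad(i=1,\dots,N).\tag{7}$$

**Theorem 3.2** (Sharp Robust Duality) *For a proper cone $S$ and a real number $t>0$, the following are equivalent.*

(i) *$t\ge\kappa(S)$.*

(ii) *For every admissible problem, (ODP) with $k=1$ has a feasible point with $r=P(1)$. In particular, $D(1)\le P(1)\le D(t)$.*

(iii) *$P(1)\le D(t)$ for every problem in Example 3.1.*

*Proof* (i)⇒(ii): By (A3), $0\le P(1)<\infty$. Apply Theorem 3.1 with $k=1$ to the convex function $\varphi=f-P(1)g$.

(ii)⇒(iii) is clear.

(iii)⇒(i): Let $y_1,\dots,y_N\in\operatorname{int}S$. Put $e=\sum_iy_i$, $s_i=M(y_i/e)>0$ and $s=\sum_is_i$. By (3), there are $\lambda_i\in S^*$ with
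$$\langle\lambda_i,e\rangle=s_i,\qquad\langle\lambda_i,y_i\rangle=s_i^2.\tag{8}$$
The corresponding problem in Example 3.1 has $P(1)=1/s$.

For a dual feasible point $(r,\mu,v)$, (7) gives $\langle\mu,e\rangle\le1$ and $rs_i^2\le tv_i\langle\mu,y_i\rangle$. By the Cauchy–Schwarz inequality,
$$\sqrt r\,s\le\sqrt t\sum_i\sqrt{v_i\langle\mu,y_i\rangle}\le\sqrt{t\langle\mu,e\rangle}\le\sqrt t .$$
Hence $D(t)\le t/s^2$, and (iii) forces $t\ge s$. Taking the supremum over the $y_i$ gives (i). □

For packing problems, the factor on the load becomes a factor on the optimal value.

**Corollary 3.1** *Let (UP) be admissible, with $b$ constant and $\kappa=\kappa(S)<\infty$. Suppose that, for $x\in C$, $v\in\mathcal V$ and $0<\tau\le1$,*
$$\tau x\in C,\qquad a(\tau x,v)\le_S\tau a(x,v),\qquad f(\tau x)\le f(x),\qquad g(\tau x)\ge\tau g(x).$$
*Then $D(1)\le P(1)\le\kappa D(1)$. No smaller constant is valid for all such problems.*

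*Proof* Since $\kappa\ge1$, the load $a/\kappa$ is admissible, and Theorem 3.2 gives $P(1/\kappa)\le D(1)$. If $x$ is robust feasible at level $1/\kappa$, then $x/\kappa$ is robust feasible at level $1$. Thus $P(1)\le\kappa P(1/\kappa)$. The problems defined by (8) satisfy the hypotheses and have $P(1)=1/s$ and $D(1)\le1/s^2$. □

Constraints with independent parameters do not add to the loss.

**Corollary 3.2** *Let (UP) be admissible, with $S=\prod_{l=1}^mS_l$, $\mathcal V=\prod_{l=1}^m\mathcal V_l$ and $a(x,v)=(a_l(x,v_l))_{l\le m}$. Then $P(1)\le D(t)$ for every real $t\ge\max_l\kappa(S_l)$.*

*Proof* Applying Proposition 3.1 in each block and adding gives (4) with $k=1$. The proof of Theorem 3.1 uses the merging property only through (4). Now take $\varphi=f-P(1)g$. □

Since $\kappa(\mathbb R_+)=1$, the case $S_l=\mathbb R_+$ gives the exact constraint-wise duality of [3,5] under Slater's condition. In that case merging holds with equality, so the sign of $a$ plays no role.

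The same constant governs a minimax inequality for ratios of cone-valued functions.

**Theorem 3.3** *Assume (A1) and (A2), with $C\neq\emptyset$, $b(C)\subseteq\operatorname{int}S$ and $\kappa(S)<\infty$. Then*
$$\inf_{x\in C}\sup_{v\in\mathcal V}M\big(a(x,v)/b(x)\big)\le\kappa(S)\,\sup_{v\in\mathcal V}\inf_{x\in C}M\big(a(x,v)/b(x)\big).$$
*For every proper cone, no constant smaller than $\kappa(S)$ is valid for all such $a$ and $b$.*

*Proof* Let $\rho\ge0$ be smaller than the left side, and fix $e\in\operatorname{int}S$. On $C\times\mathbb R$ use the load $a(x,v)$, the capacity $\rho b(x)+\theta e$ and the function $\varphi(x,\theta)=\theta$. Condition (A3) holds for large $\theta$, and every robust feasible point has $\theta>0$. Theorem 3.1 gives $\mu$ and $v$ such that
$$\theta+\langle\mu,\kappa(S)a(x,v)-\rho b(x)-\theta e\rangle\ge0\qquad\forall(x,\theta).$$
It follows that $\langle\mu,e\rangle=1$ and, by (3), that $\kappa(S)M(a(x,v)/b(x))\ge\rho$ for all $x$. This proves the inequality.

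For sharpness, take Example 3.1 with the data (8), and replace $C$ by $\{x\in S^N:g(x)=1\}$. If $x_i\le_S\rho e$ for all $i$, then $1\le\rho s$. So the left side is at least $1/s$.

Now fix $v$. If some $v_i=0$, a point of $C$ supported on the $i$-th coordinate has $a(x,v)=0$. Otherwise put $c=\sum_is_i^2/v_i\ge s^2$ and $x_i=y_i/(cv_i)$. Then $x\in C$ and $a(x,v)=e/c$. Thus the sup–inf is at most $1/s^2$. □

**Remark 3.2** Without the condition $a(x,v)\in S$, no finite constant exists once $\dim Y\ge2$. Take $y\notin S\cup(-S)$, $C=\mathcal V=[-1,1]$, $a(x,v)=(x-v)y$ and $b=e$. The sup–inf in Theorem 3.3 is then zero, while the inf–sup is positive.

## 4 The duality constant for special cones

### 4.1 Polyhedral, second-order and semi-definite cones

**Proposition 4.1** *Let $S$ be a closed pointed convex cone.*

(i) *$\kappa(S\cap L)\le\kappa(S)$ for every closed subspace $L$.*

(ii) *$\kappa(S)\ge\kappa(F)+1$ for every closed face $F\ne S$.*

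(iii) *If $S$ is proper and $\dim Y<\infty$, then $\kappa(S^*)=\kappa(S)\le\dim Y$. Moreover, $\kappa(S)\le\vartheta$ for every barrier as in Lemma 2.2.*

*Proof* (i) follows from (1).

(ii) Let $y_i\in F$ have sum $z$, and let $y\in S\setminus F$. The number $M(y_i/z)$ is the same in $F$ and in $S$. Adjoin $\delta y$ to the family. If $\delta y\le_Sr(z+\delta y)$ with $r<1$, then $(1-r)\delta y\le_Srz$, which would put $y$ in $F$. Hence the new term equals $1$. Let $\delta\downarrow0$ and use (2).

(iii) Let $y_i\in\operatorname{int}S$ have sum $e$, and let $\lambda_i$ attain (3) for $y_i$. The matrix $(\langle\lambda_i,y_j\rangle)$ is stochastic and has rank at most $\dim Y$. Its eigenvalues have modulus at most one, so its trace $\sum_iM(y_i/e)$ is at most $\dim Y$. Lemma 2.2 bounds the same sum by $\vartheta$. Finally, Lemma 2.1(ii) gives $\kappa(S^*)\le\kappa(S)$, and $S^{**}=S$ gives the reverse inequality. □

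Write $\mathbb S^d_+$ for the cone of positive semi-definite $d\times d$ matrices, and $\mathbb L^{n+1}=\{(\theta,\xi)\in\mathbb R\times\mathbb R^n:\|\xi\|_2\le\theta\}$ for $n\ge1$.

**Theorem 4.1** *A proper polyhedral cone in $\mathbb R^m$ has $\kappa=m$. Moreover, $\kappa(\mathbb L^{n+1})=2$ and $\kappa(\mathbb S^d_+)=d$.*

*Proof* These cones have chains of nonzero faces with $m$, $2$ and $d$ members, respectively, so Proposition 4.1(ii) gives the lower bounds. The upper bounds follow from Proposition 4.1(iii), using the dimension, the barrier $-\ln(\theta^2-\|\xi\|_2^2)$ and the barrier $-\ln\det$. □

**Remark 4.1** For $\mathbb S^d_+$ and $\lambda\ne0$, one may take $p_i=\operatorname{tr}(\lambda^\dagger\lambda_i)/\operatorname{rank}\lambda$ in Lemma 2.1(ii), where $\lambda^\dagger$ is the pseudoinverse. The merged scenario in Proposition 3.1 is therefore explicit.

Call $S$ a *second-order cone* if it is linearly isomorphic to $\{(\theta,\xi):\|\xi\|\le\theta\}$ over a nonzero inner product space. Apart from the half-line, these are exactly the cones with the smallest loss. The proof reduces to a characterization of ellipsoids by point reflections, a classical theme of Hilbert geometry [18].

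**Theorem 4.2** *If $S$ is proper and $\dim Y\ge2$, then $\kappa(S)\ge2$. Equality holds if and only if $S$ is a second-order cone.*

*Proof* A two-dimensional section through an interior point is a quadrant, so $\kappa(S)\ge2$. Any finite family in a second-order cone lies in a section isomorphic to some $\mathbb L^{n+1}$. Such cones therefore have $\kappa=2$.

Conversely, let $\kappa(S)=2$. For $e\in\operatorname{int}S$, take $\phi_e$ from Lemma 2.1(i) and scale it up so that $\langle\phi_e,e\rangle=2$. Then
$$R_ey=\langle\phi_e,y\rangle e-y$$
is an involution preserving $S$. Fix $e$ and put $E=\ker\phi_e$. The symmetry $R_e$ shows that $S=\{\theta e+\xi:\xi\in E,\ \|\xi\|\le\theta\}$ for a norm on $E$. It suffices to prove that each plane in $E$ is Euclidean. By Proposition 4.1(i), we may assume that $\dim E=2$.

Choose a smooth point $u$ of the unit circle, with unit tangent vector $w$. For $\tau>1$, put $e'=\tau(e+u)+(e-u)\in\operatorname{int}S$. On $\operatorname{span}\{e,u\}$, the map $R_{e'}$ is a nontrivial involution that fixes $e'$ and preserves the quadrant generated by $e\pm u$. It therefore interchanges $\tau(e+u)$ and $e-u$.

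Consequently, the automorphism $T=R_{e'}R_e$ of $S$ multiplies $e+u$ by $\tau$ and $e-u$ by $1/\tau$. It also fixes a nonzero $w'\in E\cap\ker\phi_{e'}$. If
$$\alpha(e+u)+\beta(e-u)+\eta w'\in S,$$
then applying $\tau^{-n}T^{-n}$ and letting $n\to\infty$ gives $\beta\ge0$. So the line $u+\mathbb Rw'$ supports the unit disc. By smoothness, we may take $w'=w$ for every $\tau$.

Thus $S$ is invariant under $(\alpha,\beta,\eta)\mapsto(\tau\alpha,\beta/\tau,\eta)$ for all $\tau>0$. A point with $\alpha,\beta>0$ lies in $S$ if and only if $2\sqrt{\alpha\beta}\,e+\eta w\in S$, that is, $\eta^2\le4\alpha\beta$. Taking $\alpha=(1+\rho)/2$ and $\beta=(1-\rho)/2$, we find that the unit disc is $\{\rho u+\eta w:\rho^2+\eta^2\le1\}$. □

### 4.2 Duals with several scenarios

Let $\kappa_k(S)$ be the infimum of those $t\ge1$ for which $P(1)\le D_k(t)$ holds for all admissible problems. Theorem 3.2 gives $\kappa_k(S)\le\kappa_1(S)=\kappa(S)$.

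**Theorem 4.3** *For all $n,k\ge1$,*
$$\frac{2}{1+\sqrt{2\ln k/n}}\le\kappa_k(\mathbb L^{n+1})\le2 .$$

*Proof* In Example 3.1 take $e=(1,0)$ and $\lambda_i=2^{-n}(1,u_i)$, where $u_i$ runs through $\{\pm n^{-1/2}\}^n$. Then $P(1)=1$.

Consider a dual feasible point with $r>0$. Write $\mu_j=\alpha_j(1,\beta_j)$ with $\|\beta_j\|_2\le1$, and put $m_i=\max_j\langle\beta_j,u_i\rangle$. Evaluating (7) at $(1,u_i)$ gives
$$2r\,2^{-n}\le t\langle q_i,e\rangle(1+m_i).$$
Divide by $1+m_i$, sum over $i$ and apply Jensen's inequality. This gives $2r\le t(1+\bar m)$, where $\bar m$ is the mean of the $m_i$.

For $\theta>0$, the bound $\cosh z\le\exp(z^2/2)$ gives $\exp(\theta\bar m)\le k\exp(\theta^2/(2n))$. Hence $\bar m\le\sqrt{2\ln k/n}$, and $D_k(t)\ge1$ forces the stated bound on $t$. □

In the next proof, the volume estimate follows Gluskin's method [19]. Exponential-size polyhedral approximations of the semi-definite cone, of the kind used inside each block, were obtained by Aubrun and Szarek [20].

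**Theorem 4.4** *For all $d,k\ge1$, with $L=\ln(2+k/d)$,*
$$\frac1{300}\Big(1+\frac dL\Big)\le\kappa_k(\mathbb S^d_+)\le8\Big(1+\frac dL\Big).$$

*Proof* *Upper bound.* If $k<16d$, then $L<3$ and Theorem 4.1 suffices. Otherwise put $n=\lfloor\log_{16}(k/d)\rfloor\ge1$ and $m=\lceil d/n\rceil$. Since $L\le6n$, the number $t=5m/4$ is at most $8(1+d/L)$. By Theorem 3.1, it is enough to prove the $(k,t)$-merging property.

Restricting to the range of $\sum_i\lambda_i$ and applying a congruence, we may assume that $\sum_i\lambda_i=I$ in dimension at most $d$. Split the coordinates into at most $m$ blocks of sizes $n_l\le n$, with coordinate projections $\Pi_l$. Let $G_j$ run through the matrices $zz^T$, where $z$ is an integer vector supported in a block $l$ and $\|z\|_1\le2n_l$. Each block contributes at most $2^{n_l}\binom{3n_l}{n_l}\le16^n$ matrices, so there are at most $k$ in all.

Let $w\ne0$ be supported in block $l$. Round each coordinate of $\sqrt{n_l}\,w/\|w\|_2$ independently up or down to an integer, preserving its mean. The resulting vector $z$ satisfies $\|z\|_1\le2n_l$, and its covariance is at most $\Pi_l/4$. Hence $Q(w)=\|w\|_2^2\,\mathbb E[zz^T]/n_l$ is a nonnegative combination of the $G_j$, and
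$$ww^T\preceq Q(w)\preceq ww^T+\frac{\|w\|_2^2}{4n_l}\Pi_l.\tag{9}$$
Set $Q(0)=0$.

Write $\lambda_i=\sum_\alpha w_{i\alpha}w_{i\alpha}^T$ and put $Q_i=m\sum_{\alpha,l}Q(\Pi_lw_{i\alpha})$. The Cauchy–Schwarz inequality gives $ww^T\preceq m\sum_l\Pi_lww^T\Pi_l$ for every $w$, so $\lambda_i\preceq Q_i$. Also,
$$\sum_{i,\alpha}\Pi_lw_{i\alpha}w_{i\alpha}^T\Pi_l=\Pi_l,\qquad\sum_{i,\alpha}\|\Pi_lw_{i\alpha}\|_2^2=n_l .$$
Thus (9) yields $\sum_iQ_i\preceq tI$.

Finally, write $Q_i=\sum_j\tau_{ij}G_j$ with $\tau_{ij}\ge0$, and put $\tau_j=\sum_i\tau_{ij}$. Choose $p^j\in\Delta_N$ with $\tau_jp^j_i=\tau_{ij}$, and set $\mu_j=\tau_jG_j/t$. Adding the positive semi-definite remainder $I-\sum_j\mu_j$ to $\mu_1$ gives the merging property.

*Lower bound.* Partition the unit sphere into finitely many sets of diameter at most $1/(2d)$ and normalized measures $\pi_i>0$. Choose $w_i$ in the $i$-th set. In Example 3.1 take $e=I$ and $\lambda_i=\pi_iw_iw_i^T$, so that $P(1)=1$.

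For a dual feasible point with $r>0$, define
$$K=\{z\in\mathbb R^d:z^T\mu_jz\le\operatorname{tr}\mu_j,\ j=1,\dots,k\}.$$
By (7), $r\pi_i\langle w_i,z\rangle^2\le t\operatorname{tr}q_i$ for $z\in K$. Since the $w_i$ span $\mathbb R^d$, the set $K$ is bounded. Moreover,
$$r\sum_i\pi_i\sigma_K(w_i)^2\le t.\tag{10}$$

Let $z$ be a standard Gaussian vector. If $\mu_j\ne0$, then $z^T\mu_jz/\operatorname{tr}\mu_j$ is a convex combination of squares of standard Gaussian variables. Therefore $\mathbb E\exp\big(z^T\mu_jz/(4\operatorname{tr}\mu_j)\big)\le\sqrt2$, and
$$\mathbb P\big(z^T\mu_jz>8L\operatorname{tr}\mu_j\big)\le\eta:=\frac{\sqrt2}{(2+k/d)^2}.$$
Here $\eta\le1/2$ and $k\eta\le d/4$. Lemma 2.3(i) gives
$$\gamma\big(\sqrt{8L}\,K\big)\ge(1-\eta)^k\ge\exp(-d/2).$$
Hence $\operatorname{vol}(\sqrt{8L}\,K)\ge(2\pi)^{d/2}\exp(-d/2)$, whereas $\operatorname{vol}B\le(2\pi/d)^{d/2}\exp(d/2)$. By Lemma 2.3(ii), the spherical mean $W$ of $\sigma_K$ satisfies $W^2\ge d/(72L)$.

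Put $R=\max_{z\in K}\|z\|_2$. The function $\sigma_K$ is $R$-Lipschitz. Also $W\ge R/d$, because $K$ contains a symmetric segment of radius $R$ and the spherical mean of the modulus of a coordinate is at least $1/d$. Thus
$$\sum_i\pi_i\sigma_K(w_i)\ge W-\frac R{2d}\ge\frac W2 .$$
By (10), $D_k(t)\le288\,tL/d$. Therefore $\kappa_k(\mathbb S^d_+)\ge\max\{1,d/(288L)\}$, which implies the claim. □

### 4.3 Cones in infinite dimensional spaces

Let $K_p=\{(\theta,\xi)\in\mathbb R\times L_p[0,1]:\|\xi\|_p\le\theta\}$. Every finite dimensional $p$-norm cone is isomorphic to a section of $K_p$. The following upper bound therefore applies to all of them, independently of the dimension.

**Theorem 4.5** *For $1<p<\infty$ and $\bar p=\max\{p,p/(p-1)\}$,*
$$\frac{\bar p}{3+\ln\bar p}\le\kappa(K_p)\le2+\frac{16\bar p}{\ln\bar p}.$$

*Proof* First let $p\ge2$. Put $c=8p/\ln p$ and $H(s)=|1+s|^p-1-ps$. We claim that
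$$H(-s/c)\le H(s)\qquad\forall s\in\mathbb R.\tag{11}$$
For $s\ge0$ we have $H''(-s)\le H''(s)$, and so $H(-s/c)\le H(-s)\le H(s)$.

Now let $s=-\alpha<0$. If $\alpha\ge4$, then $1+\alpha/c\le\alpha-1$, which gives (11). If $\alpha\le1/p$, Taylor's formula gives $H(-\alpha)\ge p^2\alpha^2/6$. Convexity then gives $H(-\alpha)\ge p\alpha/6$ for $\alpha\ge1/p$. Hence $H(-\alpha)\ge p\alpha^2/24$ for $\alpha\le4$. In this range, using $(\ln p)^2\le3\sqrt p$,
$$H(\alpha/c)\le\frac12\Big(\frac{p\alpha}c\Big)^2\exp\Big(\frac{p\alpha}c\Big)\le\frac{\alpha^2\sqrt p\,(\ln p)^2}{128}\le\frac{p\alpha^2}{24}.$$
This proves (11).

For a unit vector $u\in L_p$, let $\Pi\xi=\langle|u|^{p-1}\operatorname{sign}u,\xi\rangle u$. By homogeneity, (11) says that
$$|x-y/c|^p\le|x+y|^p-p(1+1/c)|x|^{p-1}(\operatorname{sign}x)\,y\qquad(x,y\in\mathbb R).$$
Substitute $x=\Pi\xi$ and $y=\xi-\Pi\xi$, and integrate. The last term vanishes, so
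$$\|(c+1)\Pi-I\|\le c.\tag{12}$$
Taking adjoints proves (12) for $1<p<2$ as well, with $c=8\bar p/\ln\bar p$.

Let $y_i\in K_p$ have sum $z=(\theta_0,\rho u)$, where $\|u\|_p=1$. The map $T(\theta,\xi)=(\theta,\Pi\xi)$ fixes $z$ and sends $K_p$ into a two-dimensional section of $K_p$. By (12), $y\le_{K_p}(c+1)Ty$ for $y\in K_p$. Therefore
$$\sum_iM(y_i/z)\le(c+1)\sum_iM(Ty_i/z)\le2(c+1).$$

For the lower bound, let $p\ge2$ and divide $[0,1]$ into $n=\lceil p\rceil$ equal intervals. Let $\xi_i$ equal $-1$ on the $i$-th interval and $1$ elsewhere. The points $y_i=(1,\xi_i)/n$ have sum $z=(1,\rho\mathbf 1)$, where $\rho=1-2/n$. If $y_i\le_{K_p}(s/n)z$, then $n^{-1/p}(s\rho+1)\le s-1$. Hence
$$1\le s\big(1-\rho n^{-1/p}\big)\le s\Big(\frac2n+\frac{\ln n}p\Big)\le s\,\frac{3+\ln p}p .$$
This proves the bound for the section of $K_p$ formed by step functions on these intervals. Its dual is the corresponding section for the conjugate exponent, so Proposition 4.1 covers $1<p<2$. □

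A cone in a Banach space is called *normal* if its order intervals are bounded. The last theorem shows that a finite duality constant restricts the space itself.

**Theorem 4.6** *If $S$ is a normal proper cone in a Banach space $Y$ and $\kappa(S)<\infty$, then $Y$ is superreflexive.*

*Proof* For a nonempty closed bounded convex set $K$ in a Banach space $E$, put $\widehat K=\mathbb R_+(\{1\}\times K)$. Let $K_{\mathcal U}\subseteq E_{\mathcal U}$ be its ultrapower along a free ultrafilter on $\mathbb N$. This set is again closed, bounded and convex. For fixed $N$, the relations $y_i\le r_i\sum_jy_j$ and $\sum_ir_i\le\kappa(\widehat K)$, with $0\le r_i\le1$, pass to ultralimits. Hence $\kappa(\widehat{K_{\mathcal U}})\le\kappa(\widehat K)$.

We show by induction on $n$, for all $E$ and $K$, that $\kappa(\widehat K)\le n$ implies weak compactness of $K$. The case $n=0$ is vacuous. Suppose that $\kappa(\widehat K)\le n$ and that $K$ is not weakly compact.

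By Lemma 2.4(i), some $\ell\in E^*$ does not attain its supremum on $K$. A maximizing sequence $(\xi_m)$ has a weak\* cluster point $\xi^{**}\in E^{**}\setminus E$. Choose $\Psi\in E^{***}$ that vanishes on $E$ and equals $1$ at $\xi^{**}$. Alternately approximate $\Psi$ by Goldstine's theorem and $\xi^{**}$ by later terms of the sequence. After passing to a subsequence, we obtain a bounded sequence $\ell_j\in E^*$ with
$$\ell_j(\xi_m)\le\tfrac13\quad(m<j),\qquad\ell_j(\xi_m)\ge\tfrac23\quad(m\ge j).\tag{13}$$

Let $F$ be the closed face of $K_{\mathcal U}$ on which the extension of $\ell$ equals $\sup_K\ell$. It contains no constant sequence, so Proposition 4.1(ii) gives $\kappa(\widehat F)\le n-1$. By induction, $F$ is weakly compact.

The points $\tilde\xi_i=(\xi_{m+i})_m$ lie in $F$. Together with the functionals $\tilde\ell_j=(\ell_{m+j})_m$, they again satisfy (13). A weak cluster point $\tilde\xi$ of the $\tilde\xi_i$ therefore has $\tilde\ell_j(\tilde\xi)\ge2/3$ for all $j$. But $\tilde\xi$ is a norm limit of convex combinations of the $\tilde\xi_i$, so $\limsup_j\tilde\ell_j(\tilde\xi)\le1/3$. This contradiction completes the induction.

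Finally, take $e$ and $\phi$ from Lemma 2.1(i), and let $K=\{y\in S:\langle\phi,y\rangle=1\}$. This set lies in the order interval $[0,e]$, so it is bounded, and $\widehat K$ is isomorphic to $S$. Hence $K_{\mathcal U}$ is weakly compact. Since $S$ has interior points, the weakly compact set $[0,1]K_{\mathcal U}$ has interior points in $Y_{\mathcal U}$. Thus $Y_{\mathcal U}$ is reflexive, and Lemma 2.4(ii) applies. □

## 5 Conclusions

For admissible problems, the worst failure of "primal worst equals dual best" is determined by the ordering cone and is given exactly by (1). The factor is $2$ for second-order constraints and $d$ for semi-definite constraints of order $d$. It does not grow with the number of such constraints if their parameters are independent. For the semi-definite cone, $k$ scenarios reduce it to order $1+d/\ln(2+k/d)$ and no further.

Two questions are left open. We have determined $\kappa(K_p)$ only up to an absolute constant factor when $p\ne2$. We also do not know whether every superreflexive space carries a normal proper cone with finite $\kappa$, which would be the converse of Theorem 4.6.

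## References

1. Sun, X.-K., Chai, Y.: On robust duality for fractional programming with uncertainty data. Positivity **18**, 9–28 (2014)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
3. Beck, A., Ben-Tal, A.: Duality in robust optimization: primal worst equals dual best. Oper. Res. Lett. **37**, 1–6 (2009)
4. Jeyakumar, V., Li, G.Y.: Strong duality in robust convex programming: complete characterizations. SIAM J. Optim. **20**, 3384–3407 (2010)
5. Jeyakumar, V., Li, G.Y.: Robust duality for fractional programming problems with constraint-wise data uncertainty. J. Optim. Theory Appl. **151**, 292–303 (2011)
6. Bertsimas, D., Goyal, V.: On the approximability of adjustable robust convex optimization under uncertainty. Math. Methods Oper. Res. **77**, 323–343 (2013)
7. Bertsimas, D., Goyal, V., Lu, B.Y.: A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. Math. Program. **150**, 281–319 (2015)
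8. Awasthi, P., Goyal, V., Lu, B.Y.: On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. Math. Program. **173**, 313–352 (2019)
9. Bertsimas, D., Na, L., Stellato, B., Wang, I.: The benefit of uncertainty coupling in robust and adaptive robust optimization. arXiv:2302.10369
10. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 598–607 (2010)
11. Matsumoto, K., Kimura, G.: Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162
12. Lee, T., Wei, Z., de Wolf, R.: Some upper and lower bounds on PSD-rank. Math. Program. **162**, 495–521 (2017)
13. Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
14. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. **48**, 139–145 (2014)
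15. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)
16. James, R.C.: Weakly compact sets. Trans. Am. Math. Soc. **113**, 129–140 (1964)
17. Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)
18. Busemann, H., Kelly, P.J.: Projective Geometry and Projective Metrics. Academic Press, New York (1953)
19. Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR-Sb. **64**, 85–96 (1989)
20. Aubrun, G., Szarek, S.: Dvoretzky's theorem and the complexity of entanglement detection. Discrete Anal. **2017**, Paper No. 1 (2017)
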